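\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}
\title{A short proof of universal approximation for\\ symmetric and anti-symmetric functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the approximation theorems of Han, Li, Lin, Lu, Zhang and Zhang for symmetric and anti-symmetric functions. It uses one explicit function $g:\RR^d\to\RR$, chosen so that the digits of $\sum_j g(\vx_j)$ count the particles in each rational ball. Every symmetric function is then a function of this sum, and every anti-symmetric function is such a function times the Vandermonde determinant of $g(\vx_1),\ldots,g(\vx_N)$. Both representations are exact, and neither needs a grid, a permanent or a sorting step.
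\end{abstract}

\section{Introduction}

Let $\Omega\subset\RR^d$, and write $X=(\vx_1,\ldots,\vx_N)$ for a configuration of $N$ particles. For $\sigma\in S(N)$, put $\sigma X=(\vx_{\sigma(1)},\ldots,\vx_{\sigma(N)})$. We call $f:\Omega^N\to\RR$ {\bf totally symmetric} (or permutation invariant), respectively {\bf totally anti-symmetric}, if
\[
f(\sigma X)=f(X),\qquad\text{respectively}\qquad f(\sigma X)=(-1)^\sigma f(X),
\]
for all $\sigma$ and $X$. A map $Y=(y_1,\ldots,y_N):(\RR^d)^N\to\RR^N$ is permutation equivariant if $y_i(\sigma X)=y_{\sigma(i)}(X)$.

Such functions describe bosons, fermions, interatomic potentials and point clouds, and in these applications an ansatz should obey the symmetry exactly. Two standard choices are
\begin{equation}\label{eq:sym}
\phi\Big(\sum_{j=1}^N g(\vx_j)\Big),\qquad g:\RR^d\to\RR^M,\quad \phi:\RR^M\to\RR,
\end{equation}
where $M$ is the number of feature variables, and
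\begin{equation}\label{eq:anti}
\sum_{k=1}^K U^k(X)\prod_{i<j}\big(y^k_i(X)-y^k_j(X)\big),
\end{equation}
where each $Y^k$ is equivariant and each $U^k$ has the form \eqref{eq:sym} with $m$ feature variables. Han et al.~\cite{Han} proved that both are universal in every dimension, with explicit bounds on $M$, $K$ and $m$. They tabulate $f$ on an ordered lattice, write the indicator of each symmetrized cell as a permanent, and expand it by Ryser's formula. In the anti-symmetric case they also attach a sorting map to each cell.

The shortest other arguments we know treat the two cases by unrelated methods. For symmetric functions on a countable domain, Zaheer et al.~\cite[Theorem 2]{Zaheer} give each point its own digit of a real number; see \cite{Xu} and \cite[Remark 11]{Bhattacharyya} for multisets. Alberti et al.~\cite{Alberti} reach compact domains with $M=1$ by first approximating $f$ on a grid. Wagstaff et al.~\cite[Section 3]{Wagstaff19} obtain an exact representation with $M=1$ for finite subsets of $\RR$, but non-constructively. For anti-symmetric functions, Pang et al.~\cite[Corollary 1]{Pang}, following \cite{Pfau}, obtain one Vandermonde determinant by sorting the particles, scaling their ranks by a fractional power of $|f|$, and correcting the sign; see also \cite{Hutter}. Continuous representations need more features or determinants and longer proofs \cite{Amir,ChenLu,Ye}.

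Thus the values $M=1$ and $K=1$ are not new, and our contribution is the proof. We assign digits to \emph{balls} instead of points. Countably many balls suffice to locate all the particles, so the grid and its error estimate disappear. The same function can then serve as the equivariant map, so the sorting disappears as well. The series we use is a classical object, the characteristic function of a sequence of sets introduced by Szpilrajn (Marczewski) \cite{Szpilrajn}. We only enlarge its base so that $N$ values add without carries.

To state the results, let $L=\max_{X\in\Omega^N}\|\nabla f(X)\|_2$ and
\begin{equation}\label{eq:T}
\epsilon_0=L\sqrt{Nd}\,N^{-1/d},\qquad
T=\frac{(L^2Nd)^{Nd/2}}{\epsilon^{Nd}\,N!}=\frac{N^N}{N!}\Big(\frac{\epsilon_0}{\epsilon}\Big)^{Nd}.
\end{equation}
In particular $T\ge1$ whenever $0<\epsilon\le\epsilon_0$. In each theorem, the first paragraph is the result of \cite{Han} and the second is the stronger fact that we prove. The proofs are in Sections~\ref{sec:sym} and~\ref{sec:anti}. Section~\ref{sec:revisited}, which they do not use, gives finite and smooth variants.

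\begin{theorem}[Symmetric functions]\label{thm:sym}
Suppose that $\Omega$ is compact, that $f:\Omega^N\to\RR$ is totally symmetric and $C^1$, and that $0<\epsilon<\epsilon_0$. Then some function \eqref{eq:sym} with $M\le 2^NT$ differs from $f$ by at most $\epsilon$ on $\Omega^N$.

In fact, for any set $\Omega\subset\RR^d$, every totally symmetric $f$ equals a function \eqref{eq:sym} with $M=1$, where $g$ depends only on $N$ and $d$.
\end{theorem}

\begin{theorem}[Anti-symmetric functions]\label{thm:anti}
Suppose that $\Omega$ is compact, that $f:\Omega^N\to\RR$ is totally anti-symmetric and $C^1$, and that $\epsilon>0$. If $T<1$, suppose also that $\Omega=[0,1]^d$ and $N\ge2$. Then some function \eqref{eq:anti} with $K\le T$ and $m\le2^N$ differs from $f$ by less than $\epsilon$ on $\Omega^N$.

In fact, for any set $\Omega\subset\RR^d$, every totally anti-symmetric $f$ equals a function \eqref{eq:anti} with $K=m=1$. More precisely, with the same $g$ as above and some $\phi:\RR\to\RR$,
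\begin{equation}\label{eq:exact}
f(X)=\phi\Big(\sum_{j=1}^N g(\vx_j)\Big)\prod_{i<j}\big(g(\vx_i)-g(\vx_j)\big).
\end{equation}
\end{theorem}

The proviso for $T<1$ is absent from the statement in \cite{Han}, although the proof there takes $\Omega=[0,1]^d$. It cannot be dropped, because $T<1$ forces $K=0$, and the assertion becomes $|f|<\epsilon$. This fails for $f=x_1-x_2$ with $\Omega=[0,3]$ and $\epsilon=2$, where $T=1/2$. It also fails for $N=1$, $f\equiv1$ and $\epsilon=1$, where $T=0$.

\section{Totally symmetric functions}\label{sec:sym}

List the open balls of $\RR^d$ with rational center and radius as $B_1,B_2,\ldots$, and define
\begin{equation}\label{eq:g}
g(\vx)=\sum_{k:\ \vx\in B_k}(N+2)^{-k}.
\end{equation}
If $n_k(X)\in\{0,\ldots,N\}$ denotes the number of indices $j$ with $\vx_j\in B_k$, then
\[
E(X):=\sum_{j=1}^N g(\vx_j)=\sum_k n_k(X)\,(N+2)^{-k}.
\]
We claim that
\begin{equation}\label{eq:key}
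E(X)=E(X')\quad\Longrightarrow\quad X'\text{ is a permutation of }X.
\end{equation}
Indeed, an expansion in base $N+2$ that never uses the digit $N+1$ is determined by its value, so $n_k(X)=n_k(X')$ for all $k$. Given $\vx\in\RR^d$, choose $B_k\ni\vx$ so small that it contains no point of $X$ or $X'$ different from $\vx$. Then $n_k(X)=n_k(X')$ says that $\vx$ occurs equally often in $X$ and in $X'$, which proves the claim.

For totally symmetric $f$, the rule $\phi(E(X))=f(X)$ is therefore unambiguous on $E(\Omega^N)$. Set $\phi=0$ elsewhere. This represents $f$ exactly with $M=1$. Since $1\le2^NT$ for $\epsilon<\epsilon_0$, Theorem~\ref{thm:sym} follows. \qed

\section{Totally symmetric functions, finite and smooth variants}\label{sec:revisited}

Theorem~\ref{thm:sym} asks for no regularity of $g$ or $\phi$. On the unit cube, however, the construction in \cite{Han} has a step function for $g$ and a sum of about $2^NT$ exponentials for $\phi$, and a remark there indicates how to make it continuous. We show that these properties can be recovered as well.

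Let $\Omega=[0,1]^d$, let $f$ be totally symmetric and $C^1$, and let $0<\epsilon<\epsilon_0$. Put $\delta=\epsilon/(L\sqrt{Nd})$, so that $\delta^{-d}>N$ and $T=\delta^{-Nd}/N!$. Let $q=\lfloor1/\delta\rfloor>1/(2\delta)$. Partition $\Omega$ into $r=q^d\le\delta^{-d}$ cubes of side $1/q$ with centers $\vz_1,\ldots,\vz_r$, and use these cubes in place of the balls in \eqref{eq:g}. This is the grid encoding of \cite{Alberti}, for which we keep track of the constants.

Let $\hat X$ be obtained by moving each particle to the center of its cube. Every coordinate moves by less than $\delta$, so $|f(X)-f(\hat X)|<L\delta\sqrt{Nd}=\epsilon$. The digits of $E(X)=E(\hat X)$ determine $\hat X$ up to order, and the number of values of $E$ on $\Omega^N$ is
\[
R=\binom{r+N-1}{N}\le\frac{(2\delta^{-d})^N}{N!}=2^NT.
\]
Lagrange interpolation in the variable $e^{E}$ gives real numbers $c_l$ with
\begin{equation}\label{eq:interp}
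f(\hat X)=\sum_{l=0}^{R-1}c_l\,e^{lE(X)},\qquad X\in\Omega^N.
\end{equation}
So one scalar step function $g$ and at most $2^NT$ exponentials suffice.

For a smooth ansatz, choose smooth $\beta_1,\ldots,\beta_r:\RR^d\to[0,1]$ that sum to $1$ on $\Omega$, with $\beta_k$ vanishing outside $\{\|\vx-\vz_k\|_\infty<\delta\}$. This is possible because these open sets cover $\Omega$. The function
\[
h_l=1+\sum_{k=1}^r\big(e^{lg(\vz_k)}-1\big)\beta_k
\]
is at least $1$ on $\RR^d$ and equals $\sum_k e^{lg(\vz_k)}\beta_k$ on $\Omega$. Expanding $\prod_j h_l(\vx_j)$ and using \eqref{eq:interp}, we find for $X\in\Omega^N$ that
\[
\sum_{l=0}^{R-1}c_l\exp\Big(\sum_{j=1}^N\log h_l(\vx_j)\Big)
=\sum_{k_1,\ldots,k_N}f(\vz_{k_1},\ldots,\vz_{k_N})\prod_{j=1}^N\beta_{k_j}(\vx_j).
\]
The left side has the form \eqref{eq:sym} with $M=R\le2^NT$, and its inner and outer functions are $C^\infty$. The right side is a convex combination of numbers within $\epsilon$ of $f(X)$, so the error is at most $\epsilon$.

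\section{Totally anti-symmetric functions}\label{sec:anti}

For $d=1$, one reduces to the symmetric case by dividing by the Vandermonde determinant. This goes back to Cauchy \cite{Cauchy} for polynomials; see \cite[Theorem 2]{Hutter} for general functions. The function $g$ of Section~\ref{sec:sym} makes the same division work for every $d$.

The map $y_i(X)=g(\vx_i)$ is equivariant, and
\[
\psi(X)=\prod_{i<j}\big(g(\vx_i)-g(\vx_j)\big)
\]
is totally anti-symmetric. Applying \eqref{eq:key} to configurations $(\vx,\ldots,\vx)$ shows that $g$ is injective. Hence $\psi$ vanishes only where two particles coincide, and there an anti-symmetric $f$ vanishes too. On $\Omega^N$, put $U=f/\psi$ where $\psi\ne0$ and $U=0$ elsewhere. Then $f=U\psi$ and $U$ is totally symmetric. By Section~\ref{sec:sym} we have $U=\phi\circ E$, a formula that also extends $U$ symmetrically to $(\RR^d)^N$. This gives \eqref{eq:exact}, and $K=m=1$ meets the required bounds whenever $T\ge1$.

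There remains the degenerate case $T<1$, with $\Omega=[0,1]^d$ and $N\ge2$. Here $\epsilon>\epsilon_0$ by \eqref{eq:T}. Every $X$ has a pair $i\ne j$ with $\|\vx_i-\vx_j\|_2\le\sqrt{2Nd}\,N^{-1/d}$: for $d\ge2$ this bound exceeds the diameter of $\Omega$, and for $d=1$ some gap is at most $1/(N-1)\le\sqrt{2/N}$. Exchanging the pair reverses the sign of $f$, so the mean value theorem gives
\[
2|f(X)|\le L\sqrt2\,\|\vx_i-\vx_j\|_2\le2\epsilon_0<2\epsilon.
\]
Thus $K=0$ suffices, and Theorem~\ref{thm:anti} follows. \qed

\medskip
We remark that there is again a finite variant when $\Omega=[0,1]^d$ and $\epsilon<\epsilon_0$. Take the step function $g$ of Section~\ref{sec:revisited}. Then $\psi(X)=\psi(\hat X)$ vanishes only if two particles share a cube, in which case $f(\hat X)=0$. On the other configurations, $f(\hat X)/\psi(\hat X)$ is determined by $E(X)$, which takes $\binom rN\le T$ values there. Interpolation gives a polynomial $\phi$ with at most $T$ coefficients such that $\phi(E(X))\psi(X)=f(\hat X)$, and this differs from $f(X)$ by less than $\epsilon$.

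\section{Practical considerations and discussion}

Our function $g$, like the one in \cite{Han}, is discontinuous. No proof of Theorem~\ref{thm:sym} for all compact $\Omega$ can avoid this, even if it uses all $2^NT$ features. To see why, take $N=2$ and $d=19$, let $\Omega$ be the closed ball of radius $9$ about the origin, and let $f=\vx_1\cdot\vx_2$, so that $L=9\sqrt2$. For $\epsilon=18\sqrt{19}\cdot3^{-1/19}$ we have $\epsilon<\epsilon_0<81$ and $2^NT=18$. The Borsuk--Ulam theorem states that a continuous map $S^{18}\to\RR^{18}$ takes equal values at some antipodal pair. So any continuous $g$ with $M\le18$ has $g(\vx)=g(-\vx)$ for some $\|\vx\|_2=9$. The ansatz then takes one value at $(\vx,\vx)$ and $(\vx,-\vx)$, where $f=\pm81$, and its error exceeds $\epsilon$. This type of obstruction comes from \cite{Wagstaff22}; see \cite{Syed} for general lower bounds.

The proof also shows that, without regularity assumptions, $M$ and $K$ do not measure the cost of an approximation. The exact representations store a configuration in infinitely many digits. The finite variants use up to $2^NT$ and $T$ coefficients, so they suffer from the same curse of dimensionality as the construction in \cite{Han}. Rates for ReLU networks of the form \eqref{eq:sym} are proved in \cite{Siegel}. Like \cite{Han}, we do not treat continuous approximation in the anti-symmetric case, for which we refer to \cite{ChenLu,Ye}.

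\end{document}
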